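\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf A Sharp Three-Halves Power Law for\\ Event-Triggered Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what is lost when the demodulated gradient of an extremum seeking loop is sampled by the standard event generator with relative threshold $\sigma$ and offset $\eps$. Small-gain theory gives a residual error linear in the thresholds and a region of attraction smaller than the dither amplitude $a$. We show that the true law has exponent $3/2$. The sampling error cancels to first order, which yields nonlocal convergence, also for multivariable nonquadratic maps. It does not cancel completely: the sampling levels lock onto one of the two peaks of the signal, and the generator rectifies the dither. For scalar quadratic maps we compute the resulting steady-state error, including its leading constant. For small $\sigma$ and a fast dither, every initial error up to $3a\sigma^{-3/2}$ is captured, whereas beyond $36a\sigma^{-3/2}$ at least $45\%$ of the initial conditions stall forever. Semiglobal stability therefore fails. For a Lie-bracket scheme of frequency $\omega$, the same mechanism makes $\sigma\sim\omega^{-1/3}$ the critical scaling.
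\end{abstract}

\section{INTRODUCTION}

Extremum seeking (ES) optimizes an unknown map by adding an oscillation to its input and correlating the output with that oscillation \cite{KW}. With continuous updates, its stability is semiglobal \cite{TNM}, and the same is true of Lie-bracket schemes \cite{DSEJ,SK}.

Over a network, one prefers to transmit the control only when it has changed appreciably \cite{T}. The standard robust rule transmits when the sampling error exceeds $\sigma$ times the magnitude of the signal plus an offset $\eps$ \cite{LJ,LZJ}. Event-triggered ES was first designed on an average model \cite{ROHDK}, and other schemes trigger on a low-pass filtered gradient estimate \cite{AP,ROK}. Rodrigues, Oliveira, Krsti\'c and Jiang applied the rule to the raw demodulated signal, for scalar \cite{ROKJ1} and multivariable \cite{ROKJ2} quadratic maps. Their small-gain theorem in \cite{ROKJ1} covers initial errors below $a/192$, where $a$ is the dither amplitude, and bounds the residual error linearly in $\sigma$ and $\eps$. They regard the conditions as conservative, and the small region as inherent to the exact loop.

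This leaves open what the loop really does. The answer cannot come from a bound on the size of the sampling error, because the integrator responds to its mean, and the mean depends on where the samples fall. We therefore study the sampling pattern as a dynamical system. The loop and the triggering rule are those of \cite{ROKJ1}, unchanged. The contributions are:
\begin{itemize}
\item a residual error of order $3/2$ in the thresholds and a region of attraction of order $a\sigma^{-3/2}$, with explicit constants, and an extension to multivariable nonquadratic maps (Theorems~\ref{th:upper} and \ref{th:general});
\item an asymptotically exact formula for the steady-state error, which depends on the fractional part of the nominal number of events per half period (Theorem~\ref{th:residual});
\item a proof that the capture radius lies between $3a\sigma^{-3/2}$ and $36a\sigma^{-3/2}$, so that no increase of the frequency restores semiglobal stability (Theorem~\ref{th:radius});
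\item the critical threshold $\omega^{-1/3}$ for a Lie-bracket scheme, for which \cite{ROK} observes that updates on the fast time scale are unavoidable (Theorem~\ref{th:lie}).
\end{itemize}

Two ingredients have precedents. Circle maps describe the sampling patterns of linear event-triggered systems in \cite{GM}. The exponent $3/2$, produced by the crests of the wave, is classical for a memoryless uniform quantizer driven by a sinusoid \cite{B}. An odd memoryless quantizer, however, leaves the mean of a sinusoid at zero. The bias found here comes from the memory of the generator, which breaks the symmetry between the two half periods.

\textit{Notation:} $\{s\}$ is the fractional part of $s$, and $\equiv$ is congruence modulo $1$. The Hurwitz zeta function is $\zeta(\cdot,\cdot)$. Constants in $O(1/\omega)$ may depend on all parameters other than $\omega$, and are uniform on compact sets of states.

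\section{PROBLEM STATEMENT}

Except in Theorem~\ref{th:general}, the map to be minimized is
\begin{align}
y=Q(\theta)=Q^*+\frac h2(\theta-\theta^*)^2,\qquad \theta\in\R. \label{eq:map}
\end{align}

\begin{assumption}\label{as:map}
The unknown constants satisfy $h>0$ and $Q^*>0$.
\end{assumption}

We ask from how far the estimate of $\theta^*$ converges, and where it ends up, when the dither is fast.

\section{EVENT-TRIGGERED EXTREMUM SEEKING}

\subsection{Probing, Hold and Triggering Rule}

With $a,k,\omega>0$, the loop is
\begin{align}
\theta=\hat\theta+a\sin\omega t,\quad \hat G=a\sin(\omega t)\,y,\quad \dot{\hat\theta}=-kg. \label{eq:loop}
\end{align}
We write $\tth=\hat\theta-\theta^*$ and $T=2\pi/\omega$.

\begin{definition}[Event generator \cite{ROKJ1}]\label{def:gen}
Let $0<\sigma<1$, $\eps>0$ and $t_0=0$. On $[t_i,t_{i+1})$, set $g=\hat G(t_i)$ and $e=g-\hat G$, where
\begin{align}
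t_{i+1}=\inf\{t>t_i:\ |e(t)|>\sigma|\hat G(t)|+\eps\}. \label{eq:trigger}
\end{align}
\end{definition}

While the state is bounded, $\hat G$ is Lipschitz, so events cannot accumulate \cite{ROKJ1}. The generator commutes with a change of sign of its input and with increasing changes of time. We use the time $\tau=\omega t$, denote $d/d\tau$ by a prime, and call $I_n=[n\pi,(n+1)\pi]$ the $n$th half period. Periods start at even $n$.

\subsection{Structure of the Gradient Estimate}

Let $x$ be the value of $\tth$ at the start of a period, and define
\begin{align}
P&=aQ^*+\tfrac12ahx^2, & B&=\tfrac12a^3h,\nonumber\\
\delta&=\sigma(P+B)+\eps, & \rho&=\delta/(P+B). \label{eq:defs}
\end{align}
Thus $\delta$ is the threshold at the peak of the signal, and $\rho>\sigma$ is its relative size. A subscript $*$ denotes values at $x=0$. Since $\tth'=O(1/\omega)$, during the period
\begin{align}
\hat G=\sin\tau\,\big(P+B\sin^2\tau+p(\tau)\big), \label{eq:G}
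\end{align}
where $p=a^2hx\sin\tau+O(1/\omega)$, also after one differentiation. If $\bar e$ is the mean of $e$ over the period, the next value of $x$ is
\begin{align}
x^+=x-kT\left(\tfrac12a^2hx+\bar e+O(1/\omega)\right). \label{eq:step}
\end{align}

\subsection{Cancellation of the Sampling Error}

The held signal lags below a rising input and above a falling one. The two effects almost cancel.

\begin{lemma}\label{lem:cancel}
Let the input of the generator on $[0,\pi]$ be piecewise $C^1$ and of the form (\ref{eq:G}), for any $P>0$, $B\ge0$ and $|p|,|p'|\le m$. Put $\delta=\sigma(P+B)+\eps$, $D=\delta+\sigma m$ and $\nu^2=(D+m)/P$. Let $\bar e$ be the mean of $e$ on $[0,\pi]$.
\begin{enumerate}
\item[(i)] If $\nu\le c\le1/5$, then $\big|\int_{|\cos\tau|\ge c}e\,d\tau\big|\le12D\nu^2/c$.
\item[(ii)] $|\bar e|\le D\min\{1,5\nu\}$.
\item[(iii)] If $2\sigma\le\vartheta<1$ and $C_\vartheta=5\sqrt{8(1+1/\vartheta)}$, then
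\[
|\bar e|\le\max\Big\{\vartheta m,\ C_\vartheta\,\delta\min\{1,\sqrt{\delta/P}\}\Big\}.
\]
\end{enumerate}
\end{lemma}

\textit{Proof:} \textit{Step 1 (A sawtooth identity).} Let $G_0=P\sin\tau+B\sin^3\tau$, $E=\sigma|\hat G|+\eps\le D$, $E_0=\sigma G_0+\eps$ and $\mu=\nu^2/c\le1/5$. Note that $\sigma+m/P\le\nu^2\le\mu/5$. The set $|\cos\tau|\ge c$ consists of a rising and a falling flank, on which
\[
|\hat G'/G_0'-1|\le\sqrt2\,\mu,\qquad |E/E_0-1|\le m/P.
\]
Put $z=\mp e/E\in[-1,1]$, with the upper sign on the rising flank. Between events, $z'=|\hat G'|(1\mp\sigma z)/E>0$, and events reset $z$ from $1$ to $0$. Hence $F=z(1-z)/2$ is continuous, with values in $[-1,1/8]$. With $K=E_0^2/|G_0'|$, the bounds above give
\[
KF'=(\tfrac12-z)E\,(1+\iota),\qquad |\iota|\le2\mu,
\]
because $(1+\sqrt2\mu)(1-\mu/5)^{-2}\le1+2\mu$. Therefore
\begin{align}
\mp e=\tfrac12E_0-KF'+\tfrac12(E-E_0)+\iota(\tfrac12-z)E. \label{eq:saw}
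\end{align}

\textit{Step 2 (Integration).} The term $E_0/2$ is symmetric about $\pi/2$, so its contributions from the two flanks cancel. On each flank, $K$ is the product of the positive monotone functions $E_0^2/|\cos\tau|\le D^2/c$ and $(P+3B\sin^2\tau)^{-1}\le1/P$. Applying the second mean value theorem twice gives $|\int KF'|\le\frac98D\mu$ per flank. The last two terms of (\ref{eq:saw}) are bounded by $D\mu/10$ and $3D\mu$. Since $9/4+\pi/10+3\pi<12$, (i) follows.

\textit{Step 3 (The mean).} Always $|e|\le D$. If $\nu\le1/5$, take $c=\nu$ in (i). The omitted set has length $2\arcsin\nu\le3\nu$, and $15<5\pi$, which proves (ii). Item (iii) is immediate if $D\le\vartheta m$. Otherwise $m<D/\vartheta$, so $D\le2\delta$ and $\nu^2\le2(1+1/\vartheta)\delta/P$, and (ii) applies. \done

\section{MAIN RESULTS}

\subsection{Nonlocal Convergence}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:map} hold, let $\sigma\le1/8$, and suppose that
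\begin{align}
r:=\frac{256\,\delta_*^{3/2}}{a^2h\sqrt{aQ^*}}\ <\ R:=\frac{a}{128\,\sigma^{3/2}}. \label{eq:rR}
\end{align}
For all large $\omega$, every solution with $|\tth(0)|\le R$ satisfies
\[
|\tth(t)|\le\max\big\{r,\ \exp(-ka^2ht/5)\,|\tth(0)|\big\}+O(1/\omega).
\]
\end{theorem}

\textit{Proof:} The function $(\delta,P)\mapsto\delta^{3/2}P^{-1/2}$ is convex and homogeneous of degree one, hence subadditive. For $r\le|x|\le R$, this gives
\[
\frac{\delta^{3/2}}{\sqrt P}\le\frac{\delta_*^{3/2}}{\sqrt{aQ^*}}+\frac{\sigma^{3/2}ahx^2}{2}\le\frac{a^2h|x|}{128}.
\]
Apply Lemma~\ref{lem:cancel}(iii) on both half periods, with $\vartheta=1/4$, $C_\vartheta<32$ and $m=a^2h|x|+O(1/\omega)$. We get $|\bar e|\le a^2h|x|/4+O(1/\omega)$. By (\ref{eq:step}), $|x^+|\le(1-kTa^2h/5)|x|$ for large $\omega$. If $|x|<r$, then $|x^+|\le r+O(1/\omega)\le R$. The claim follows by induction over the periods. \done

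The cancellation does not depend on the quadratic form of the map. Let $Q\in C^2(\R^n)$ have arbitrary sign, and fix distinct positive integers $l_1,\dots,l_n$. Run (\ref{eq:loop}) in each coordinate $i$, with frequency $l_i\omega$ and its own event generator. Let $H(\theta)$ be the maximum of $\|\nabla^2Q\|$ on $\theta+[-a,a]^n$, and put $\delta_Q=\sigma a|Q|+\eps$.

\begin{theorem}\label{th:general}
There is $C\ge1$, depending only on $l_1,\dots,l_n$, with the following property. Let $\sigma\le1/C$ and $q_1<q_2$. Suppose that $\{Q\le q_2\}$ is compact and that, on $\{q_1\le Q\le q_2\}$,
\[
a^2|\nabla Q|>C\Big(a^3H+\delta_Q\min\Big\{1,\sqrt{\delta_Q/(a|Q|)}\Big\}\Big).
\]
Then, for all large $\omega$, every solution starting in $\{Q\le q_2\}$ is bounded and satisfies $\limsup_{t\to\infty}Q(\hat\theta(t))\le q_1+O(1/\omega)$.
\end{theorem}

\textit{Proof:} Consider a period that starts in $\{q_1\le Q\le q_2\}$, and evaluate $Q$, $\nabla Q$ and $H$ at its initial point. There $aH\le|\nabla Q|$, and $|\nabla Q|$ is bounded away from zero. On each of its own half periods, channel $i$ has the form (\ref{eq:G}) up to sign, with $P=a|Q|$, $B=0$ and $m=C_1a^2|\nabla Q|$. Here $C_1\ge1$ depends only on the $l_i$, for $\omega$ large. By Taylor's formula and orthogonality of the sinusoids, the mean of $\hat G$ is $\frac12a^2\nabla Q+O(a^3H)+O(1/\omega)$.

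Apply Lemma~\ref{lem:cancel}(iii) with $\vartheta=1/(8C_1\sqrt n)$; if $P=0$, its proof gives the bound with the minimum equal to $1$. For $C$ large, the mean of $g$ is then within $\frac14a^2|\nabla Q|$ of $\frac12a^2\nabla Q$. So $Q(\hat\theta)$ decreases over the period by at least $\frac14kTa^2|\nabla Q|^2-O(1/\omega^2)$. Over any other period it changes by $O(1/\omega)$. \done

\subsection{Locking of the Sampling Levels}\label{sec:lock}

We return to (\ref{eq:map}) and compute $\bar e$ to leading order. Let
\[
\alpha=-\ln(1-\sigma),\quad \beta=\ln(1+\sigma),\quad \kappa=\alpha/\beta-1,
\]
so that $\kappa=\sigma+O(\sigma^2)$. Define the following functions of $x$:
\begin{align}
\Lambda=\frac1\alpha\ln\frac\delta\eps,\quad \Phi=(2+\kappa)\Lambda,\quad b=\frac{\sqrt2\,\delta^{3/2}}{\pi\sqrt{P+3B}}. \label{eq:Lam}
\end{align}
Up to bounded terms, $\Lambda$ will count the events on a rising flank, and $\Phi$ those in a half period.

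\begin{assumption}[Fine thresholds]\label{as:fine}
For some constants $C_0$, $\bar\rho$ and $\Lambda_0$, at the start of each period considered, $x$ lies in a fixed compact set and
\[
B\le P,\quad \rho\le\bar\rho,\quad a^2h|x|\le C_0\rho^{3/2}P,\quad |\Lambda-\Lambda_0|\le\bar\rho.
\]
\end{assumption}

In this subsection $\bar\rho$ is small. The symbol $o(1)$ denotes a term that tends to zero with $\bar\rho$, uniformly in everything but $C_0$. The frequency is chosen last, so large that the $O(1/\omega)$ terms fall below any prescribed positive function of the other parameters.

Put $\Phi_0=(2+\kappa)\Lambda_0$ and $\psi=\{\Phi_0\}$. For $d\in[0,1]$, define
\begin{align}
Y(d)&=\tfrac12\sqrt d+\zeta(-\tfrac12,1+d)-\zeta(-\tfrac12,1),\nonumber\\
f(d)&=2\int_0^d\{s-\Lambda_0\}\,ds,\nonumber\\
W(d)&=Y(d)+\tfrac12f(d),\qquad w(\Lambda_0)=W(\psi). \label{eq:W}
\end{align}
The function $Y(d)-\frac12\sqrt d$ has second derivative $-\frac14\zeta(\frac32,1+d)<0$. It equals $0$ at $d=0$ and $-1$ at $d=1$, and its slope at $0$ is $\frac12\zeta(\frac12,1)<-0.7$. It thus lies between $-d$ and $-0.7d$, so that $-0.5\le Y\le0.1$. Also $f(0)=0$, $f(1)=1$ and
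\begin{align}
f(d)-f(d')\ge(d-d')^2\qquad(d\ge d'). \label{eq:fmono}
\end{align}
Hence $W(0)=W(1)=0$, $W$ is uniformly $\frac12$-H\"older on the circle $\R/\Z$, and
\begin{align}
w(\Lambda_0)\ge\tfrac12\sqrt\psi-\psi+\tfrac12\psi^2. \label{eq:wlow}
\end{align}

On $I_n$, write $X=|\hat G|$ and $v=(-1)^ng$. Let $A_n=\max_{I_n}X$ and $\Lambda_n=\alpha^{-1}\ln(1+\sigma A_n/\eps)$. By (\ref{eq:G}),
\begin{align}
\Lambda_n=\Lambda_0+o(1),\qquad \Lambda_{n+2}-\Lambda_n=O(1/\omega). \label{eq:Ln}
\end{align}
Let $v_n^{\rm top}$ be the largest sample taken in $I_n$. The \emph{gap} between this sample and the peak is
\[
d_n=\Lambda_n-\alpha^{-1}\ln(1+\sigma v_n^{\rm top}/\eps).
\]

\begin{lemma}[Dynamics of the gap]\label{lem:gap}
Under Assumption~\ref{as:fine}, $d_n\in(0,1]$ and
\begin{align}
d_n+d_{n+1}&\equiv\Phi_0+o(1), \label{eq:sum}\\
d_{n+2}-d_n&\equiv\sigma\big(f(d_n)-f(d_{n+1})+o(1)\big). \label{eq:drift}
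\end{align}
\end{lemma}

\textit{Proof:} \textit{Step 1 (An exact recursion).} Write the value of $v$ at the start of $I_n$ as $-\eps u_n/\sigma$. Then $u_n\in[0,\sigma)$ for $n=0$, and also after any half period that contains an event. Indeed, $\hat G$ vanishes at $\tau=n\pi$, and a held value of modulus exactly $\eps$ is reset to zero there. Since $A_n$ is much larger than $\eps$, every half period considered contains events.

For large $\omega$, $X$ is within $\eps/3$ of $Ps\pm a^2hxs^2+Bs^3$ with $s=|\sin\tau|$, and this polynomial increases with $s$. So $X$ cannot fall by $\eps$ before reaching $A_n$, nor rise by $\eps$ afterwards. Events therefore first raise $v$, and then lower it. Solving (\ref{eq:trigger}) with equality, the rising samples are the levels below $A_n$ given by
\[
1+\sigma v/\eps=(1-u_n)(1-\sigma)^{-j},\qquad j=1,\dots,j_n.
\]
Each falling event divides $1+\sigma v/\eps$ by $1+\sigma$, until this quantity lies in $[1,1+\sigma)$. If there are $j_n'$ falling events, then $j_n,j_n'\ge1$ and
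\begin{align}
1+u_{n+1}=(1-u_n)(1-\sigma)^{-j_n}(1+\sigma)^{-j_n'}. \label{eq:exact}
\end{align}

\textit{Step 2 (A circle map).} Put $\xi_n=-\alpha^{-1}\ln(1-u_n)\in[0,1)$ and $z_n=j_n-\xi_n$. Then $z_n=\Lambda_n-d_n$, and maximality of $j_n$ gives $d_n\in(0,1]$. Let $\Gamma(\xi)=\beta^{-1}\ln(2-\exp(-\alpha\xi))$ on $[0,1]$, extended by $\Gamma(\xi+1)=\Gamma(\xi)+1$. Taking logarithms in (\ref{eq:exact}),
\begin{align}
\Gamma(\xi_{n+1})\equiv(1+\kappa)z_n. \label{eq:circle}
\end{align}
Taylor's formula gives $\Gamma(\xi)=\xi+\kappa q(\xi)+O(\sigma^2)$, where $q(\xi)=\{\xi\}(1-\{\xi\})$ is periodic and Lipschitz. Hence
\begin{align}
\xi_{n+1}+\xi_n\equiv\kappa\big(\Lambda_n-d_n-q(\xi_{n+1})\big)+O(\sigma^2). \label{eq:A}
\end{align}
Since $\xi_n\equiv d_n-\Lambda_n$, this and (\ref{eq:Ln}) give (\ref{eq:sum}).

Now subtract (\ref{eq:A}) from the same relation at $n+1$. This shows first that $\xi_{n+2}-\xi_n\equiv O(\sigma)$, so $q(\xi_{n+2})=q(\xi_n)+o(1)$. It then gives
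\[
\xi_{n+2}-\xi_n\equiv\sigma\big(d_n-q(\xi_n)-d_{n+1}+q(\xi_{n+1})+o(1)\big).
\]
Finally, $f(d)=d-q(d-\Lambda_0)+q(-\Lambda_0)$, so (\ref{eq:drift}) follows from (\ref{eq:Ln}). \done

\begin{lemma}[Mean error]\label{lem:area}
Under Assumption~\ref{as:fine}, the mean of $e$ over the period $I_n\cup I_{n+1}$ is
\[
\bar e=b\,\big(Y(d_n)-Y(d_{n+1})+o(1)\big).
\]
\end{lemma}

\textit{Proof:} Let $\ell^2=2\delta/(P+3B)$, so that $b=\delta\ell/\pi$. Write $\tau=(n+\frac12)\pi+\ell s$ and $d=d_n$, and fix $L\ge3$. In Lemma~\ref{lem:cancel} we have $D=\delta(1+o(1))$ and $\nu\le2\ell$. By item (i) with $c=\sin(L\ell)$, the part $|s|\ge L$ of $I_n$ contributes $O(\delta\ell/L)$ to $\int(v-X)\,d\tau$.

For $|s|\le L$, (\ref{eq:G}) gives $X=A_n-\delta(s^2+o(1))$. By Step~1 of the previous proof, the rising and the falling levels in this range are both of the form $A_n-\delta(d+i+o(1))$, $i=0,1,\dots$. When $d+i<s^2<d+i+1$, the level held has index $i+1$ for $s<0$ and index $i$ for $s>0$. When $s^2<d$, it has index $0$. These statements hold outside a set of measure $o(1)$, on which $(v-X)/\delta$ is bounded. Adding the values at $s$ and $-s$, and then letting $L$ grow,
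\[
\int_{I_n}(v-X)\,d\tau=2\delta\ell\,\big(Z(d)+o(1)\big),
\]
where
\begin{align*}
Z(d)&=\int_0^{\sqrt d}(s^2-d)\,ds+\int_{\sqrt d}^\infty\big(\{s^2-d\}-\tfrac12\big)ds\\
&=-\tfrac23d^{3/2}+\frac12\int_0^\infty\frac{\{s\}-\frac12}{\sqrt{s+d}}\,ds.
\end{align*}
The tail of the first line beyond $s=L$ is $O(1/L)$, uniformly in $d$. For $z>-1$, $z\ne1$, the Euler--Maclaurin representation \cite[Sec.~25.11]{DLMF} reads
\[
\zeta(z,d)=\frac{d^{1-z}}{z-1}+\frac{d^{-z}}2-z\int_0^\infty\frac{\{s\}-\frac12}{(s+d)^{z+1}}\,ds.
\]
Thus $Z(d)=\zeta(-\frac12,d)-\frac12\sqrt d=Y(d)+\zeta(-\frac12,1)$. Since $e=(-1)^n(v-X)$, the constant cancels over a period. \done

By (\ref{eq:drift}), the larger of two consecutive gaps grows and the smaller one shrinks. The symmetric pattern is therefore unstable. The next lemma describes what replaces it. We call $d_n$, for $n$ even, the \emph{even gap}, and regard it as a point of $\R/\Z$.

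\begin{lemma}[Locking]\label{lem:lock}
Let $0<\eta<1/50$, and let Assumption~\ref{as:fine} hold with $\bar\rho$ small enough in terms of $\eta$ and $C_0$.
\begin{enumerate}
\item[(a)] The even gap moves by at most $2\sigma$ per period. Suppose that it lies in one of the arcs $(0,\psi)$, $(\psi,1)$, at distance at least $\eta$ from the endpoints and the midpoint of that arc. Then it moves away from the midpoint by at least $\sigma\eta^2$.
\item[(b)] Suppose that it stays within $12\eta$ of $0$ during $N=\lceil\sigma^{-2}\rceil$ periods. Then the mean of $e$ over those periods is $-b\,(w(\Lambda_0)+O(\sqrt\eta))$. If it stays within $12\eta$ of $\psi$, the same holds with the opposite sign.
\item[(c)] Suppose that Assumption~\ref{as:fine} holds for all late periods. Then the even gap eventually stays within $12\eta$ of $0$, or eventually stays within $12\eta$ of $\psi$, or $u_n$ is eventually constant.
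\item[(d)] If $g(0)=0$ and $\sigma$ is rational or transcendental, the last case of (c) does not occur.
\end{enumerate}
\end{lemma}

\textit{Proof:} (a) The first claim follows from (\ref{eq:drift}). By (\ref{eq:sum}), $d_{n+1}$ is, up to $o(1)$, the reflection of $d_n$ in the midpoint. The second claim then follows from (\ref{eq:fmono}) and (\ref{eq:drift}).

(b) In Lemma~\ref{lem:area}, substitute $Y=W-\frac12f$. The even gap stays in a short arc, so (\ref{eq:drift}) telescopes. The sum of $f(d_n)-f(d_{n+1})$ over the $N$ periods is therefore $O(1/\sigma)+N\,o(1)=N\,o(1)$. By (\ref{eq:sum}) and H\"older continuity, $W(d_n)-W(d_{n+1})=\mp w(\Lambda_0)+O(\sqrt\eta)$. The relative variation of $b$ is $O(1/\omega)$.

(c) Call an arc in (a) long if its length exceeds $8\eta$. Let $\mathcal A$ be the closed $2\eta$-neighborhood of the complement of the long arcs. It consists of two intervals of radius $2\eta$ about $0$ and $\psi$, or of one interval of length at most $12\eta$ containing both points. By (a), each component is forward invariant. Also by (a), the even gap enters $\mathcal A$ unless it stays forever within $\eta$ of the midpoint of a long arc.

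In that case, by (\ref{eq:sum}) and (\ref{eq:Ln}), all late $z_n=\Lambda_n-d_n$ lie in an interval of length less than $1/4$. By (\ref{eq:circle}),
\[
z_{n+1}\equiv\mathcal T(z_n):=-\Gamma^{-1}\big((1+\kappa)z_n\big).
\]
Off the integers, $\frac12(1+\kappa)\le\Gamma'<1+\kappa$. So $\mathcal T$ is decreasing, and $|z-z'|<|\mathcal T(z)-\mathcal T(z')|\le2|z-z'|$ for $z\ne z'$. The integer $z_{n+1}-\mathcal T(z_n)$ varies by less than $1$ and is thus constant. The sequences $z_{2n}$ and $z_{2n+1}$ are then monotone and bounded. Their limits are exchanged by a strictly expanding map, so they coincide. As $|z_{n+1}-z_n|$ is nondecreasing, it is zero. Hence $u_n$ is eventually constant.

(d) Each event replaces $g$ by one of the four numbers $(g\pm\eps)/(1\pm\sigma)$. Starting from $g(0)=0$, every $u_n$ therefore lies in the ring $\mathcal R=\Z[\sigma,(1-\sigma^2)^{-1}]$. If $u_n=u_{n+1}=u$, then (\ref{eq:exact}) gives
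\[
1+u=\frac2{1+\Pi}\in\mathcal R,\qquad \Pi=(1-\sigma)^j(1+\sigma)^{j'},
\]
with $j,j'\ge1$. For transcendental $\sigma$, the polynomial $1+\Pi$ would divide a power of $1-\sigma^2$. This is impossible, since it is nonconstant and equals $1$ at $\pm1$. For $\sigma=p_1/p_2$ in lowest terms, the integer
\[
p_2^{j+j'}+(p_2-p_1)^j(p_2+p_1)^{j'}>2
\]
is coprime to $p_2(p_2^2-p_1^2)$. It would therefore divide $2$, which is again impossible. \done

\subsection{The Steady-State Error}

\begin{theorem}\label{th:residual}
For every $\eta_0>0$ there is $\rho_0>0$, depending on nothing else, with the following property. Let Assumption~\ref{as:map} hold, let $\sigma$ be rational or transcendental, and suppose that
\[
a^2h\le Q^*,\qquad \rho_*\le\rho_0\,a\sqrt{h/Q^*}.
\]
Then, for all large $\omega$, every solution with $|\tth(0)|\le R$ satisfies, for one of the two signs,
\begin{align}
\limsup_{t\to\infty}\big|\tth(t)\mp r_*\,w(\Lambda_*)\big|\le\eta_0\,r_*, \label{eq:residual}
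\end{align}
where $R$ is given by (\ref{eq:rR}), $w$ by (\ref{eq:W}), and
\[
r_*=\frac{2b_*}{a^2h}=\frac{2\sqrt2}{\pi}\,\frac{\delta_*^{3/2}}{a^2h\sqrt{aQ^*+\frac32a^3h}}.
\]
\end{theorem}

\textit{Proof:} With absolute constants, $r=O(\rho_*^{3/2}Q^*/(ah))$ and $r/R=O(\rho_0^3)$. So Theorem~\ref{th:upper} applies, and eventually $|\tth|\le2r$. For $|x|\le2r$,
\[
P-P_*=O\big(\delta_*\rho_*^2Q^*/(a^2h)\big)=O(\rho_0^2\delta_*).
\]
Hence $\Lambda=\Lambda_*+O(\rho_0^2)$ and $b=b_*(1+o(1))$. Assumption~\ref{as:fine} thus holds for all late periods, with $\Lambda_0=\Lambda_*$, $\bar\rho=\rho_0$ and an absolute constant $C_0$.

Fix $\eta$. Since $g(0)=\hat G(0)=0$, Lemma~\ref{lem:lock}(c),(d) show that one of the two cases of Lemma~\ref{lem:lock}(b) holds from some time on. Summing (\ref{eq:step}) over $N$ periods, $x$ is replaced by
\begin{align}
x-\gamma\big(x\mp r_*w(\Lambda_*)+r_*O(\sqrt\eta)\big),\quad \gamma=\tfrac12kNTa^2h, \label{eq:window}
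\end{align}
always with the same sign. For large $\omega$ we have $0<\gamma<1$, and $\tth$ varies by $O(1/\omega)$ within these periods. Iterating (\ref{eq:window}) gives (\ref{eq:residual}) with $O(\sqrt\eta)$ in place of $\eta_0$. It remains to choose $\eta$, and then $\rho_0$. \done

\subsection{The Capture Radius}

\begin{theorem}\label{th:radius}
Let Assumption~\ref{as:map} hold. Fix $a$, $h$, $Q^*$, $k$, a bound $\bar\eps>0$, and numbers $36\le\lambda_1<\lambda_2$. Put $R_\sigma=a\sigma^{-3/2}$. For all small $\sigma$, all $\eps\le\bar\eps$ and all large $\omega$, the following hold.
\begin{enumerate}
\item[(i)] If $|\tth(0)|\le3R_\sigma$, then $\limsup_{t\to\infty}|\tth(t)|\le r+O(1/\omega)$.
\item[(ii)] There is a finite union of intervals, independent of $\omega$ and covering at least $45\%$ of $[\lambda_1R_\sigma,\lambda_2R_\sigma]$, such that every solution with $\tth(0)$ in this union satisfies
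\[
|\tth(t)-\tth(0)|\le\sigma\,\tth(0)\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

\textit{Proof:} Write $|x|=\lambda R_\sigma$ with $1/128\le\lambda\le2\lambda_2$. As $\sigma\to0$, we have $P=\frac12ahx^2(1+o(1))$ and $\rho=\sigma(1+o(1))$. So Assumption~\ref{as:fine} holds with $C_0=300$ and $\bar\rho=2\sigma$ over any number of periods that does not depend on $\omega$, with $\Lambda_0$ the initial value of $\Lambda$. Moreover,
\begin{align}
b=\frac{\sqrt2\,\lambda}{\pi}\cdot\frac{a^2h|x|}2\,(1+o(1)). \label{eq:bfar}
\end{align}

\textit{A. Capture.} For $\lambda\le3$, Lemma~\ref{lem:area} and $-0.5\le Y\le0.1$ give $|\bar e|\le0.9\cdot\frac12a^2h|x|$. By (\ref{eq:step}), $|x|$ decreases geometrically until $|x|\le R$. For small $\sigma$ we have $r<R$, so the proof of Theorem~\ref{th:upper} applies from then on.

\textit{B. Stalling.}

\textit{Step 1 (Initial conditions).} Let $x>0$ and $\varphi=\kappa\Lambda$. Then
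\[
\frac{d\Phi}{d\ln x}=\frac{4+o(1)}\sigma,\qquad \frac{d\varphi}{d\ln x}=2+o(1).
\]
Call the interval where $J<\Phi<J+1$, for $J\in\Z$, a cell. Its relative length is $\sigma(\frac14+o(1))$, and $\psi=\Phi-J$ on it. For small $\eta_1>0$, select the initial conditions for which
\begin{align}
\tfrac1{16}\le\psi\le1-\eta_1,\quad \varphi-J\in[\eta_1,1-\eta_1]+2\Z. \label{eq:select}
\end{align}
The points where $\varphi$ is within $\eta_1$ of an integer form a proportion $O(\eta_1)$. The rest consists of boundedly many intervals, on each of which every second cell meets the second condition. The proportion selected is thus $\frac{15}{32}-O(\eta_1)-o(1)>0.45$. It suffices to show that these solutions never leave their cell.

\textit{Step 2 (The lock is acquired and kept).} Take $\eta$ much smaller than $\eta_1$. Since $u_0=0$ and $2\Lambda=\Phi-\varphi$,
\[
d_0\equiv\Lambda+o(1)=\frac\psi2+\frac{J-\varphi}2+o(1).
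\]
By (\ref{eq:select}), $d_0$ lies modulo $1$ between the midpoints $(\psi-1)/2$ and $\psi/2$, at distance at least $\eta_1/3$ from both. By Lemma~\ref{lem:lock}(a), the even gap enters $[-2\eta,2\eta]$ within $\lceil1/(\sigma\eta^2)\rceil$ periods, during which $x$ changes by $O(1/\omega)$. By the same item, it stays there as long as $\frac1{32}\le\psi\le1-\frac12\eta_1$.

\textit{Step 3 (Two barriers).} While the lock lasts, (\ref{eq:step}), (\ref{eq:bfar}) and Lemma~\ref{lem:lock}(b) show that the increment of $x$ over $N$ periods is a positive multiple of
\[
\frac{\sqrt2\,\lambda}\pi\big(w(\Lambda)+O(\sqrt\eta)\big)-1.
\]
In a fixed neighborhood of $\psi=1/16$, (\ref{eq:wlow}) gives $w\ge1/16$. As $36\sqrt2/\pi>16.2$ and $\lambda\ge36(1-\sigma)$, the increment is positive there. For $|\psi-(1-\eta_1)|\le\eta_1/2$ we have $w=O(\sqrt{\eta_1})$, so the increment is negative if $\eta_1$ is small in terms of $\lambda_2$. During $N$ periods, $\psi$ changes by only $O(1/\omega)$. By induction, $\psi$ never leaves $[\frac1{32},1-\frac12\eta_1]$, and the lock is never lost. \done

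\subsection{Lie-Bracket Extremum Seeking}

The bounded-update law of \cite{SK} is, up to a phase shift, $\dot\theta=a\sqrt\omega\,\sin(\omega t+ky)$. Let $g$ be the output of the generator of Definition~\ref{def:gen} for this right-hand side, and consider $\dot\theta=g$. The worst-case bound on $e$ is small only if $\sigma=o(\omega^{-1/2})$. The actual limit is different.

\begin{theorem}\label{th:lie}
Fix the map (\ref{eq:map}), the constants $a,k,\eps>0$, and a compact set of initial conditions. Let $\mathcal E=\limsup_{t\to\infty}|\theta(t)-\theta^*|$, and let $\omega\to\infty$.
\begin{enumerate}
\item[(i)] If $\sigma\omega^{1/3}\to0$, then $\mathcal E\to0$ uniformly.
\item[(ii)] If $\sigma=\chi\omega^{-1/3}$ with $\chi>0$, then
\[
\mathcal E=\frac{2\sqrt2\,\chi^{3/2}}{\pi kah}\,|w(\Lambda_\omega)|+o(1),
\]
where $\Lambda_\omega=\alpha^{-1}\ln(1+\sigma a\sqrt\omega/\eps)$. This holds uniformly outside a countable set of initial conditions, which depends on $\omega$. In particular, $\mathcal E$ does not tend to zero.
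\end{enumerate}
\end{theorem}

\textit{Proof:} Put $x=\theta-\theta^*$, $P=a\sqrt\omega$ and $\tau=\omega t+ky$. For bounded $x$ and large $\omega$, $\dot\tau=\omega+khxg>0$. In the time $\tau$, the input of the generator is exactly $P\sin\tau$, and $x'=g/(\omega+khxg)$. With $\rho=\sigma+\eps/P$, the mean of $g^2$ over a period is $\frac12P^2(1+O(\rho))$. Expanding the quotient,
\begin{align}
x^+=x+\frac{2\pi}\omega\Big(\bar e-\frac{ka^2h}2x+o(1)\Big). \label{eq:liestep}
\end{align}
By Lemma~\ref{lem:cancel}(ii), $|\bar e|\le5P\rho^{3/2}$. This is bounded in both cases, so $x$ stays in a fixed compact set. In case (i) it tends to zero, which proves the claim.

For (ii), Lemmas~\ref{lem:gap}--\ref{lem:lock} apply to the pure sinusoid from its first zero on, with $B=0$, $p=0$ and $\Lambda_n=\Lambda_\omega$. The $O(1/\omega)$ terms in their proofs are absent. By (\ref{eq:exact}), an eventually constant $u_n$ takes one of countably many values. Each $u_n$ is the image of $g(0)$ under one of countably many invertible affine maps. The last case of Lemma~\ref{lem:lock}(c) therefore occurs for only countably many $g(0)$, and hence countably many $\theta(0)$.

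For all other solutions, Lemma~\ref{lem:lock}(b) eventually applies, with $b=\sqrt2\,a\chi^{3/2}/\pi+o(1)$. Since $N/\omega\to0$, we can sum (\ref{eq:liestep}) over $N$ periods and iterate as in (\ref{eq:window}). Letting $\eta\to0$ after $\omega\to\infty$ gives the formula. Finally, $(2+\kappa)\Lambda_\omega$ is continuous in $\omega$ and tends to infinity. Its fractional part equals $1/16$ for arbitrarily large $\omega$, and there $w\ge1/16$ by (\ref{eq:wlow}). \done

\subsection{Discussion}

\begin{remark}[Sharpness]
By (\ref{eq:wlow}), $w(\Lambda_*)\ge1/25$ whenever $\{\Phi_*\}\in[0.01,0.16]$, so the exponent $3/2$ in Theorem~\ref{th:upper} cannot be improved. In fact $w$ is rarely small. As $\eps$ varies, $\Phi_*$ sweeps through unit intervals. On each of them, $w$ is the sum of $Y$, which satisfies $Y'''\ge3/16$, and a piecewise quadratic function with at most three pieces. Hence $|w|\le\eta$ only on a subset of measure $O(\eta^{1/3})$. The hypotheses of Theorem~\ref{th:residual} also allow the bias to exceed the dither amplitude, when $Q^*$ is large compared with $a^2h$.
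\end{remark}

\begin{remark}[Comparison with a clock]
Suppose instead that $\hat G$ is sampled only at its two nominal peaks $\tau=\pi/2$ and $\tau=3\pi/2$. The mean of the held signal is then $\frac a2[Q(\hat\theta+a)-Q(\hat\theta-a)]=a^2h\tth$, up to $O(1/\omega)$. Two updates per period thus give semiglobal convergence with an $O(1/\omega)$ error. The event generator uses about $2\Phi$ updates per period and gives neither. The obstruction is the asymmetry of the sampling pattern, not the number of samples.
\end{remark}

\begin{remark}[Scope]
Theorems~\ref{th:residual}--\ref{th:lie} are asymptotic. We do not quantify how small the thresholds must be, nor the frequency required in any of the theorems. The lower bounds concern scalar maps and a generator that sees the unfiltered signal. They do not apply to the filtered schemes of \cite{AP,ROK}.
\end{remark}

\section{NUMERICAL EXAMPLE}

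We evaluate the formulas for the plant of \cite{ROKJ1}, with $h=4$, $Q^*=1$ and $a=0.2$. No simulation is involved. Take $\sigma=10^{-3}$ and $\eps=2.16\cdot10^{-4}$, so that $\delta_*=2\eps$. Theorem~\ref{th:upper} gives $R\approx49$ and $r\approx0.032$, whereas the region certified in \cite{ROKJ1} is below $a/192\approx0.001$ for any thresholds. Next, $\Lambda_*\approx692.80$ and $\Phi_*\approx1386.29$, which give $w\approx0.13$ and $r_*\approx1.0\cdot10^{-4}$. The leading-order steady-state error in (\ref{eq:residual}) is thus about $\pm1.3\cdot10^{-5}$.

The simulation in \cite{ROKJ1}, with $\sigma=0.1$, $\eps=0.01$ and $\omega=3$, reports $13$ updates in $200$~s. This count is not compatible with (\ref{eq:trigger}). The rule forces $|g|\le0.01$ at each zero of $\hat G$, and $|g|\ge0.17$ at each peak. There are consequently at least two events per half period, or $380$ in that run. We have therefore not used that simulation as a benchmark.

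\section{CONCLUSIONS}

The standard event generator rectifies an oscillating input, and the resulting bias has order $3/2$ in the thresholds. For extremum seeking, this bias gives a much larger region of attraction and a smaller residual error than the small-gain estimates. It also rules out semiglobal stability at small fixed thresholds, and fixes the critical threshold of the Lie-bracket law at $\omega^{-1/3}$. The sharp exponent for the Euclidean-norm trigger of \cite{ROKJ2} in several variables remains open.

\end{document}
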